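# Discounted initialization of policy iteration for linear systems with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for an undiscounted Hamilton–Jacobi–Bellman equation must start from a stabilizing feedback, which is often taken from a discounted problem. We ask whether, under control constraints, one small discount rate gives a feedback that stabilizes the whole null controllable region. We consider stabilizable linear systems in continuous time, possibly exponentially unstable and with any number of inputs. The cost is a positive definite quadratic form, and the control set is a compact convex neighborhood of the origin. Let $\nu$ be the size of the largest Jordan block on the imaginary axis. If $\nu\le1$, all sufficiently small rates work. If $\nu\ge3$, all sufficiently small rates fail. For $\nu=2$ both cases occur, and the shape of the control set matters. When the modes on the imaginary axis form one double integrator, small rates always work for polytopes. For a ball they work exactly when an explicit rational function of the rate is nonnegative, and this can fail.

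## 1. Introduction

Policy iteration solves the Hamilton–Jacobi–Bellman (HJB) equation of an infinite horizon problem through a sequence of linear equations. Without discount, it has to be initialized by an admissible control, that is, a continuous stabilizing feedback of finite cost. A common remedy is to solve a discounted problem first [7]. Kundu and Kunisch [8] analyze policy iteration with hard control constraints, and in their Tests 1 and 2 they initialize the undiscounted iteration with the solution for the rate $\lambda=0.05$. In Test 1 the system is $\dot y=y/2+u$ with $|u|\le1$, and the computational domain is $(-2,2)$. This is the entire null controllable region, and the undiscounted value function is unbounded on it. So the example raises the following question. *Is the discounted optimal feedback, for a fixed small rate, admissible on the whole null controllable region?*

We recall some related work. For $\lambda=0$, Goebel [5] obtains a continuous stabilizing feedback from the constrained regulator. Stability under discounting was studied by Gaitsgory, Grüne and Thatcher [4] and, in discrete time, by Postoyan, Buşoniu, Nešić and Daafouz [11]. See [1, 10] for recent developments. In these results the permitted rate depends on the set of initial states, unless the value function obeys a global bound of the type $V\le C\ell$, with $\ell$ the running cost. For a quadratic cost and bounded controls, such a bound forces the uncontrolled linear system to be asymptotically stable. Rockafellar's theorem [12] needs curvature of the Hamiltonian in the adjoint variable, which is lost under saturation. The recent convergence theory for policy iteration in [2] takes an admissible initial control as given.

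For saturated *linear* feedback, Fuller [3] and Sussmann and Yang [13] showed that three or more integrators in a chain cannot be globally stabilized. Tyan and Bernstein [14] give positive results for systems containing a double integrator. These works suggest that Jordan blocks are relevant, although the optimal feedback is in general not a saturated linear one.

We answer the question in terms of the size $\nu$ of the largest Jordan block on the imaginary axis. All results are under Assumption 1 below, which allows several inputs and exponentially unstable modes.

- If $\nu\le1$, every sufficiently small rate gives an admissible feedback on the whole null controllable region (Proposition 1).
- If $\nu\ge3$, then for every sufficiently small rate some optimal trajectory starting in that region satisfies $\limsup t^{-\nu}|y(t)|>0$ (Proposition 2).
- Suppose that the modes on the imaginary axis form one double integrator. Then small rates work for every polytope. For a ball there is a necessary and sufficient sign condition (Proposition 3). In Example 2, the same system and cost succeed with a square and fail with a disc.
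- Every Jordan structure on the imaginary axis with $\nu=2$ occurs both in a problem where all small rates work and in one where all small rates fail (Proposition 4).

To our knowledge these results are new. The proofs use three classical ideas: multipliers and integral quadratic constraints [15, 9], Chetaev's instability functions, and energy functions of Lur'e–Popov type.

Section 2 contains the setting and the optimality system. Sections 3, 4 and 5 treat $\nu\le1$, $\nu\ge3$ and the double integrator. Examples are given in Section 6.

## 2. Discounted $\mathcal H_2$ control problem with control constraints

### 2.1. Hamilton–Jacobi–Bellman equation

We consider

$$V_\lambda(x)=\inf_{u\in\mathcal U}\mathcal J_\lambda(x,u),\qquad \mathcal J_\lambda(x,u)=\int_0^\infty e^{-\lambda t}\big(y^\top Qy+u^\top Ru\big)\,dt,\tag{2.1}$$

subject to

$$\dot y=Ay+Bu,\qquad y(0)=x\in\mathbb R^d,\tag{2.2}$$

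where $\mathcal U$ is the set of measurable functions with values in $U\subset\mathbb R^m$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q$ and $R$ are symmetric positive definite, and $U$ is compact and convex with $0\in\operatorname{int}U$.

This is assumed throughout. The function $V_\lambda$ is convex. Where it is $C^1$, it solves

$$\lambda V_\lambda=\min_{v\in U}\{\nabla V_\lambda\cdot(Ax+Bv)+x^\top Qx+v^\top Rv\},$$

and the minimizer is

$$u_\lambda(x)=\mathcal P_U\big(-\tfrac12R^{-1}B^\top\nabla V_\lambda(x)\big).\tag{2.3}$$

Here $\mathcal P_U$ is the projection onto $U$ in the $R$-weighted inner product.

Let $\mathbb R^d=E_-\oplus E_0\oplus E_+$ be the spectral splitting of $A$ by the sign of the real part, with projections $\pi_-,\pi_0,\pi_+$. We call $A_0=A|_{E_0}$ the *critical part*. We write $\nu$ for the size of its largest complex Jordan block, with $\nu=0$ if $E_0=\{0\}$. The subsystem on $E_0\oplus E_+$ is controllable. Put

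$$\Lambda u=-\int_0^\infty e^{-At}\pi_+Bu(t)\,dt,\qquad \mathcal C=\{x:\ \pi_+x\in\operatorname{int}_{E_+}\Lambda(\mathcal U)\}.$$

The open convex set $\mathcal C$ is the *null controllable region*. It consists of the states that can be steered asymptotically to $0$; compare [6].

Let $\bar\lambda\in(0,\infty]$ be the infimum of $|\operatorname{Re}\mu|$ over the eigenvalues $\mu$ of $A$ off the imaginary axis. We always take $0<\lambda<\bar\lambda$.

**Definition 1.** The rate $\lambda$ is *stabilizing* if every optimal trajectory of (2.1) starting in $\mathcal C$ tends to $0$.

In estimates for small $\lambda$, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $A,B,Q,R,U$. A constant $C_\lambda$ may also depend on $\lambda$.

### 2.2. Optimality system and admissibility

We have

$$\pi_+y(t)=e^{At}(\pi_+x-\Lambda u)+\Lambda u(t+\cdot).\tag{2.4}$$

Thus the cost is finite exactly when $\pi_+x=\Lambda u$. In that case $|\pi_+y|\le C$ and $y$ grows at most polynomially.

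Set $\Gamma(t)=e^{At}(I-\pi_+)$ for $t>0$ and $\Gamma(t)=-e^{At}\pi_+$ for $t<0$. On the strip $0<\operatorname{Re}s<\bar\lambda$, the two-sided Laplace transform of $\Gamma B$ is

$$G(s)=(s-A)^{-1}B.$$

If $f$ has polynomial growth, the solutions of $\dot q=(\lambda-A^\top)q-f$ of polynomial growth are

$$q(t)=e^{(\lambda-A^\top)t}\pi_+^\top q(0)+\int_{-t}^\infty e^{-\lambda r}\Gamma(r)^\top f(t+r)\,dr,\tag{2.5}$$

with $\pi_+^\top q(0)$ arbitrary. The first term and the kernel decay exponentially.

**Lemma 1.** *For $x\in\mathcal C$ there is a unique optimal control. A control $u\in\mathcal U$ of finite cost is optimal if and only if there is a function $p$ of polynomial growth such that*

$$\dot p=(\lambda-A^\top)p-Qy,\qquad u=\mathcal P_U(-R^{-1}\sigma),\qquad \sigma=B^\top p.\tag{2.6}$$

*The vectors $2p(0)$ that occur are exactly the subgradients of $V_\lambda$ at $x$. Moreover $2p(t)\in\partial V_\lambda(y(t))$ for all $t$.*

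*Proof.* Existence and uniqueness follow from weak\* compactness of $\mathcal U$ and strict convexity. The projection formula is equivalent to

$$(\sigma+Ru)\cdot(v-u)\ge0\qquad\text{for all }v\in U.\tag{2.7}$$

Let $p$ be a solution of the adjoint equation with polynomial growth. Let $(\tilde x,\tilde u)$ have finite cost and state $\tilde y$. Integrating the derivative of $e^{-\lambda t}p\cdot(\tilde y-y)$ gives

$$\int_0^\infty e^{-\lambda t}\big(y^\top Q(\tilde y-y)+u^\top R(\tilde u-u)\big)dt=p(0)\cdot(\tilde x-x)+\int_0^\infty e^{-\lambda t}(\sigma+Ru)\cdot(\tilde u-u)\,dt.$$

If (2.7) holds, convexity yields $\mathcal J_\lambda(\tilde x,\tilde u)\ge\mathcal J_\lambda(x,u)+2p(0)\cdot(\tilde x-x)$. So $u$ is optimal and $2p(0)$ is a subgradient. The same argument applies from any later time.

Conversely, let $u$ be optimal and take $2q\in\partial V_\lambda(x)$. This set is nonempty because $\mathcal C$ is open. Choose $p$ by (2.5) with $\pi_+^\top p(0)=\pi_+^\top q$. The pair $(x,u)$ minimizes $\mathcal J_\lambda(\tilde x,\tilde u)-2q\cdot\tilde x$, so

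$$(p(0)-q)\cdot(\tilde x-x)+\int_0^\infty e^{-\lambda t}(\sigma+Ru)\cdot(\tilde u-u)\,dt\ge0.$$

Here $\tilde u\in\mathcal U$ and $(I-\pi_+)\tilde x$ are arbitrary, and the first term does not involve $\pi_+\tilde x$. Hence $p(0)=q$ and (2.7) holds. ∎

On $\mathcal C$ we have $0\le V_\lambda(x)\le C_\lambda(1+|x|^2)$. Also, $\mathcal C$ contains a ball of fixed radius around each point of $E_0$. The subgradient inequality therefore gives

$$|p(0)|\le C_\lambda(1+|x|^2)\qquad\text{for }x\in E_0.\tag{2.8}$$

The next lemma shows that a stabilizing rate gives an admissible control in the sense of [8, Definition 1], with continuity required on $\mathcal C$.

**Lemma 2.** *If $\lambda$ is stabilizing, then $V_\lambda\in C^1(\mathcal C)$. The feedback (2.3) is continuous on $\mathcal C$ and vanishes at $0$. Its closed loop trajectories are the optimal ones, and their undiscounted cost is finite.*

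*Proof.* Since $y\to0$, (2.5) gives $p\to0$. Thus $u=-R^{-1}B^\top p$ for large $t$. From then on $(y,p)$ solves a linear system with constant coefficients, so it decays exponentially.

Two adjoint states for the same $x$ differ by $e^{(\lambda-A^\top)t}q$ with $q\in\operatorname{ran}\pi_+^\top$. For large $t$ this difference is annihilated by $B^\top$, so $q=0$ by stabilizability. Hence the convex function $V_\lambda$ is differentiable on $\mathcal C$, and therefore $C^1$. It has its minimum at $0$, so $u_\lambda(0)=0$. Finally, by the HJB equation, every closed loop solution satisfies the dynamic programming equality. It thus coincides with the unique optimal trajectory. ∎

We also need the known argument for bounded sets of initial states; compare [4, 11].

**Lemma 3.** *For each $L>0$ there is $\lambda_L>0$ such that, for $\lambda<\lambda_L$, every optimal trajectory that meets $\{V_\lambda\le L\}$ tends to $0$.*

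*Proof.* For $\lambda\le1$, the cost incurred on $[0,1]$ gives $V_\lambda(x)\ge c|x|^2$. A stabilizing linear feedback gives $V_\lambda(x)\le C|x|^2$ on a fixed ball around $0$. So there is $\varepsilon>0$, independent of small $\lambda$, such that on $\{V_\lambda\le\varepsilon\}$ optimal trajectories satisfy

$$\tfrac d{dt}V_\lambda(y)\le\lambda V_\lambda(y)-y^\top Qy\le-cV_\lambda(y).$$

A trajectory of cost at most $L$ has $y^\top Qy\le\lambda L$ at some time. For small $\lambda$ it is then in $\{V_\lambda<\varepsilon\}$. ∎

## 3. Systems with semisimple critical part

In this section $\nu\le1$. By a change of state coordinates we take $Q=I$. Let $i\omega_j$ be the distinct eigenvalues of $A_0$, let $P_j$ be their spectral projections, and put $B_j=P_jB$. By controllability, $B_j$ maps $\mathbb C^m$ onto the eigenspace $X_j=\operatorname{ran}P_j$. The transfer function from $u$ to $\sigma$ is

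$$\Pi(s)=G(\lambda-s)^\top G(s),\qquad \Pi(i\omega)=G(\lambda+i\omega)^*G(i\omega).$$

### 3.1. A matrix multiplier

The residues of $\Pi$ at the points $i\omega_j$ need not be Hermitian, so its Hermitian part may be unbounded below. With several inputs, a scalar multiplier cannot in general correct this. We use a matrix multiplier close to the identity.

**Lemma 4.** *For small $\lambda$ there is $h:[0,1]\to\mathbb R^{m\times m}$ with $\|h\|_\infty\le C\lambda$ such that $M(s)=I+\int_0^1e^{-st}h(t)\,dt$ has the following properties. The residue of $M\Pi$ at $i\omega_j$ is $\lambda^{-1}B_j^*B_j$, and*

$$\operatorname{Re}\,v^*M(i\omega)\Pi(i\omega)v\ge-C\lambda^2|v|^2\qquad(v\in\mathbb C^m,\ \omega\in\mathbb R\setminus\{\omega_j\}).\tag{3.1}$$

*Proof.* Let $O_j$ be the orthogonal projection onto $X_j$. The functions

$$F_j(s)=(s-i\omega_j)O_jG(s),\qquad H_j(s)=(I-O_j)G(s)$$

are holomorphic near $i\omega_j$, and $F_j(i\omega_j)=B_j$. For small $\lambda$, the matrix $F_j(\lambda+i\omega_j)$ maps onto $X_j$ and has a uniformly bounded Moore–Penrose inverse. Define

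$$M_j^*=I+F_j(\lambda+i\omega_j)^\dagger\big(B_j-F_j(\lambda+i\omega_j)\big).$$

Then $M_j=I+O(\lambda)$ and $F_j(\lambda+i\omega_j)M_j^*=B_j$. The functions $e^{-i\omega_jt}$ are linearly independent on $[0,1]$, so we can choose $h=O(\lambda)$ with $M(i\omega_j)=M_j$ for all $j$. By conjugate symmetry $h$ can be taken real.

Let $\omega=\omega_j+\delta$ with $|\delta|\le\delta_0$, where $\delta_0$ is small and fixed. The function $F_j(\lambda+i\omega)M(i\omega)^*-F_j(i\omega)$ vanishes at $\delta=0$ and has derivative $O(\lambda)$. Put $a=F_j(i\omega)v$ and $a'=H_j(i\omega)v$, with $|v|=1$. The ranges of $F_j$ and $H_j$ are orthogonal, so

$$v^*M\Pi v=\frac{(a+O(\lambda|\delta|))^*a}{i\delta(\lambda-i\delta)}+(a'+O(\lambda))^*a'.$$

This identifies the residue. The real part is at least

$$\frac{|a|^2}{\lambda^2+\delta^2}-\frac{C\lambda|a|}{\sqrt{\lambda^2+\delta^2}}+|a'|^2-C\lambda|a'|\ \ge\ -\tfrac12C^2\lambda^2.$$

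For all remaining $\omega$ we have $G(\lambda+i\omega)M(i\omega)^*=G(i\omega)+O(\lambda)$ uniformly. Then (3.1) follows in the same way. ∎

### 3.2. Convergence of the optimal trajectories

**Proposition 1.** *If $\nu\le1$, every sufficiently small $\lambda>0$ is stabilizing.*

*Proof.* Let $(y,u,p)$ solve (2.6) with $x\in\mathcal C$. By controllability on $E_0$, we can extend $u$ to negative times by a bounded function of compact support so that

$$P_jy(t)=\int_{-\infty}^te^{i\omega_j(t-s)}B_ju(s)\,ds\qquad(t\ge0).$$

The extension need not take values in $U$.

Put $g=\Gamma B$ and $\gamma(t)=e^{\lambda t}g(-t)^\top$. By (2.4) and (2.5), both $y-g*u$ and $\sigma-\gamma*g*u$ decay exponentially as $t\to\infty$. The kernel $\gamma*g+h*\gamma*g$ has transform $M\Pi$. By Lemma 4 it equals

$$\lambda^{-1}\mathbf 1_{t>0}\sum_je^{i\omega_jt}B_j^*B_j+k(t),$$

where $k$ decays exponentially in both directions. Consequently, for $t\ge1$,

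$$\sigma+h*\sigma=\lambda^{-1}\sum_jB_j^*P_jy+k*u+\epsilon(t),\tag{3.2}$$

with $\epsilon(t)$ exponentially decaying.

The terms $B_j^*B_j/(i\omega-i\omega_j)$ are skew-Hermitian, so the Fourier transform of $k$ also satisfies the bound (3.1). Multiply (3.2) by $u$ and integrate over $[1,T]$. We have

$$u\cdot\sum_jB_j^*P_jy=\tfrac12\tfrac d{dt}\sum_j|P_jy|^2.$$

In the convolution $k*u$, replacing $u$ by $u\mathbf 1_{[1,T]}$ changes the integral by an amount bounded independently of $T$. Plancherel's theorem now gives

$$\int_1^Tu\cdot(\sigma+h*\sigma)\,dt\ \ge\ \frac1{2\lambda}\sum_j|P_jy(T)|^2-C\lambda^2\int_1^T|u|^2dt-C'.\tag{3.3}$$

Here $C'$ may depend on $\lambda$ and on the trajectory, but not on $T$.

Let $\theta=\min(|\sigma|,|\sigma|^2)$. The control $u$ minimizes $2\sigma\cdot v+v^\top Rv$ over $U$. Comparison with $v=-c\min(1,|\sigma|)\sigma/|\sigma|$ shows that $u\cdot\sigma\le-c\theta$. Since $|u|\le C\min(1,|\sigma|)$, we also have

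$$|u|^2\le C\theta,\qquad |u(t)|\,|\sigma(t')|\le C\big(\theta(t)+\theta(t')\big).$$

Inserting these bounds in (3.3), and enlarging $C'$, we obtain

$$(c-C\lambda)\int_1^T\theta\,dt+\frac1{2\lambda}\sum_j|P_jy(T)|^2\le C'.$$

Let $\lambda<c/C$. This condition does not involve $x$. Then $y$ is bounded, hence so is $p$, and $\sigma$ is Lipschitz. Since $\theta$ is integrable, $\sigma\to0$ and $u\to0$. Thus $\pi_\pm y\to0$, and (3.2) gives $\sum_jB_j^*P_jy\to0$.

For each fixed $s$ we have $P_jy(t+s)-e^{i\omega_js}P_jy(t)\to0$. Linear independence of the exponentials then yields $B_j^*P_jy\to0$ for every $j$. As $B_j^*$ is injective on $X_j$, we conclude that $y\to0$. ∎

**Remark 1.** If $\nu=0$, take $h=0$ and use $u\cdot\sigma\le-u^\top Ru$, which is (2.7) with $v=0$. The proof then shows that any $\lambda<\bar\lambda$ is stabilizing provided the Hermitian part of $R+\Pi(i\omega)$ is positive definite for all $\omega$.

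## 4. Systems with a critical Jordan block of size at least three

In this section $n=\nu\ge3$. Write $A_0=S+N$, with $S$ semisimple, $N$ nilpotent and $SN=NS$. Put

$$Z=N^{n-1}E_0,\qquad D=N^{n-1}\pi_0B,\qquad \langle z,z'\rangle=\lim_{T\to\infty}\frac1T\int_0^T(e^{St}z)^\top Qe^{St}z'\,dt.$$

This is an inner product on $Z$ for which $e^{St}$ is orthogonal.

### 4.1. The equation at large amplitudes

The function

$$\varphi(t,z)=\max_{v\in U}\big(-\langle z,e^{-St}Dv\rangle\big)$$

is nonnegative, almost periodic in $t$, and uniformly Lipschitz in $z$. Its time mean $\Phi(z)$ exists uniformly with respect to the starting time, and $\Phi$ is convex and positively homogeneous. The ranges of $e^{-St}D=N^{n-1}e^{-At}\pi_0B$ span $Z$ by controllability. Hence $\Phi(z)>0$ for $z\ne0$. The limit equation will be

$$-z^{(n)}\in\partial\Phi(z).\tag{4.1}$$

Write $z_k=z^{(k)}$, $\mathbf z=(z_0,\dots,z_{n-1})$ and $\|\mathbf z\|=\max_k|z_k|^{1/(n-k)}$. Homogeneity refers to the dilations $z_k\mapsto\rho^{n-k}z_k$.

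Let $\mathcal Z$ be the set of $z\in W^{n,\infty}(0,1;Z)$ with $\|\mathbf z(0)\|=1$ and $|z^{(n)}|\le\max_{v\in U}|Dv|$. It is compact in $C^{n-1}$ and does not contain $0$. So there is $c_0>0$ with

$$\int_0^1\Phi(z)\,dt\ge c_0\qquad(z\in\mathcal Z).\tag{4.2}$$

**Lemma 5.** *There is a continuous function $F:Z^n\to\mathbb R$, homogeneous of degree $n+1$ and positive at some point, such that*

$$F(\mathbf z(1))\ge F(\mathbf z(0))+c_0/2$$

*for every solution $z\in\mathcal Z$ of (4.1) with $F(\mathbf z(0))\ge0$.*

*Proof.* Put $m_k=(-1)^k\langle z_k,z_{n-1-k}\rangle$ and $a_k=(-1)^k\langle z_k,z_{n-k}\rangle$. Almost everywhere along a solution,

$$\dot m_k=a_k-a_{k+1},\qquad a_0=-\Phi(z),\qquad \tfrac d{dt}\Phi(z)=-\langle z_1,z_n\rangle.$$

If $n$ is odd, take $F=-\frac12\sum_{k=0}^{n-1}m_k$. Then $\dot F=\Phi(z)$. If $n=2l$ with $l$ even, take $F=-\sum_{k=0}^{l-1}m_k$. Then $\dot F=\Phi(z)+|z_l|^2$. In both cases (4.2) gives the inequality, and $F>0$ when $z_0=-z_{n-1}\neq0$ and the other entries vanish.

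It remains to treat $n=2l$ with $l\ge3$ odd. Then $a_l=-|z_l|^2$. Put

$$W=\Phi(z_0)-\sum_{k=1}^{l-1}a_k-\tfrac12a_l,\qquad H=\sum_{k=1}^{l-1}k\,m_k.$$

The derivative of $\sum_{k=1}^{l-1}a_k+\frac12a_l$ telescopes to $-\langle z_1,z_n\rangle$, so $W$ is constant. Moreover

$$\dot H=\sum_{k=1}^{l-1}a_k-(l-1)a_l=\Phi(z)-W+(l-\tfrac12)|z_l|^2.$$

Take $F=H-K\max(W,0)^{(n+1)/n}$. For large $K$, the conditions $\|\mathbf z\|=1$ and $F\ge0$ imply $W\le c_0/2$. The inequality again follows from (4.2). If $z_1=-z_{n-2}\ne0$ and the other entries vanish, then $W=0$ and $F=|z_1|^2>0$. ∎

**Lemma 6.** *There is $\varepsilon>0$ with the following property. Let $\rho\ge1/\varepsilon$, and let $z^{(n)}=e^{-St}Du$ on $[t_*,t_*+\rho]$ with $u(t)\in U$. Suppose that $\|\mathbf z(t_*)\|=\rho$, that $F(\mathbf z(t_*))\ge0$, and that*

$$\int_{t_*}^{t_*+\rho}\big(\langle z,z^{(n)}\rangle+\varphi(t,z)\big)dt\le\varepsilon\rho^{n+1}.\tag{4.3}$$

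*Then $F(\mathbf z(t_*+\rho))\ge F(\mathbf z(t_*))+\frac14c_0\rho^{n+1}$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. The functions $s\mapsto\rho^{-n}z(t_*+\rho s)$ belong to $\mathcal Z$. Along a subsequence they converge in $C^{n-1}$ to some $\bar z\in\mathcal Z$, and their $n$-th derivatives converge weak\*.

For each $\zeta\in Z$, the functions $s\mapsto\varphi(t_*+\rho s,\zeta)$ converge weak\* to $\Phi(\zeta)$. Hence, almost everywhere, $-\langle\zeta,\bar z^{(n)}\rangle\le\Phi(\zeta)$ for all $\zeta$. By the uniform Lipschitz bound on $\varphi$, we may also pass to the limit in (4.3):

$$\int_0^1\big(\langle\bar z,\bar z^{(n)}\rangle+\Phi(\bar z)\big)ds\le0.$$

These two facts show that $\bar z$ solves (4.1). This contradicts Lemma 5. ∎

### 4.2. Divergence of optimal trajectories

**Proposition 2.** *If $\nu\ge3$, then for every sufficiently small $\lambda>0$ there is $x\in E_0\subset\mathcal C$ whose optimal trajectory satisfies $\limsup_{t\to\infty}t^{-\nu}|y(t)|>0$.*

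*Proof.* Fix $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_{n-1})$ with $\|\boldsymbol\zeta\|=1$ and $F(\boldsymbol\zeta)>0$. Choose $x_k\in E_0$ with $N^{n-1}x_k=\zeta_k$. For large $\rho_0$, let $(y,u,p)$ solve (2.6) with

$$x=\sum_{k=0}^{n-1}\rho_0^{n-k}N^{n-1-k}x_k.$$

Define $z$ by $z^{(n)}=e^{-St}Du$ and $z_k(0)=\rho_0^{n-k}\zeta_k$. Expand $e^{Nt}$ in the variation of constants formula and use $|\pi_\pm y|\le C$. This gives

$$|y-e^{St}z|+|\dot z|\le C(\rho_0+t)^{n-1}.\tag{4.4}$$

*The adjoint state.* Define the real linear map $P:Z\to\mathbb R^d$ by $P\zeta=(\lambda-i\omega-A^\top)^{-1}Q\zeta$ on complex eigenvectors with $S\zeta=i\omega\zeta$. Then $PS=(\lambda-A^\top)P-Q$. So $q=p-Pe^{St}z$ solves

$$\dot q=(\lambda-A^\top)q-Q(y-e^{St}z)-Pe^{St}\dot z.$$

By (2.5), (2.8) and (4.4), we have $|q(t)|\le C_\lambda(\rho_0+t)^{n-1}$ for $t\ge C_\lambda\log\rho_0$.

Let $P_{-\omega}$ be the spectral projection of $A$ at $-i\omega$. The Laurent expansion of $G$ gives $\lambda^nG(\lambda-i\omega)=P_{-\omega}D+O(\lambda)$. Extend $\langle\cdot,\cdot\rangle$ bilinearly. For an eigenvector $\zeta$ as above, averaging gives $\langle\zeta,Dv\rangle=(P_{-\omega}Dv)^\top Q\zeta$. Hence

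$$\lambda^n\,v\cdot B^\top P\zeta=\langle\zeta,Dv\rangle+O(\lambda|\zeta||v|)\qquad(\zeta\in Z,\ v\in\mathbb R^m).$$

By (2.7), $\sigma\cdot(u-v)\le C$ for all $v\in U$. It follows that, for $t\ge C_\lambda\log\rho_0$,

$$\langle z,z^{(n)}\rangle+\varphi(t,z)=\max_{v\in U}\langle e^{St}z,D(u-v)\rangle\le C\lambda|z|+C_\lambda(\rho_0+t)^{n-1}.\tag{4.5}$$

At earlier times the left side is at most $C\rho_0^n$, provided $\rho_0$ is large.

*Growth.* Put $t_0=0$, $\rho_k=\|\mathbf z(t_k)\|$ and $t_{k+1}=t_k+\rho_k$. Choose $C_1$ with $F\le(C_1\|\cdot\|)^{n+1}$. Choose $c_1>0$ such that

$$c_1^{n+1}\le F(\boldsymbol\zeta),\qquad (f+c_1)^{n+1}\le f^{n+1}+c_0/4\quad\text{for }0\le f\le C_1.$$

We claim that

$$F(\mathbf z(t_k))\ge\big(c_1(\rho_0+t_k)\big)^{n+1}\qquad\text{for all }k.\tag{4.6}$$

This holds for $k=0$. If it holds for $k$, then $\rho_k\ge(c_1/C_1)(\rho_0+t_k)$. On $[t_k,t_{k+1}]$ we thus have $|z|\le C\rho_k^n$ and $\rho_0+t\le C\rho_k$. By (4.5), the integral in (4.3) over this interval is at most

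$$\big(C\lambda+C_\lambda\rho_0^{-1}\log\rho_0\big)\rho_k^{n+1}.$$

Take first $\lambda$ small and then $\rho_0$ large, both independently of $k$. Lemma 6 applies and shows that $F^{1/(n+1)}$ increases by at least $c_1\rho_k$. This proves (4.6) for $k+1$.

Finally, $t_k\to\infty$, and (4.2) gives $\max_{[t_k,t_{k+1}]}|z|\ge c\rho_k^n\ge c'\,t_{k+1}^n$. The assertion follows from (4.4). ∎

## 5. Systems whose critical part is a double integrator

In this section $E_0$ has a basis $e_1,e_2$ with $Ae_1=0$ and $Ae_2=e_1$. We normalize $e_1^\top Qe_1=1$. The spaces $E_\pm$ and the number of inputs remain arbitrary. Write $\pi_0B=e_1b_1^\top+e_2b^\top$, where $b\ne0$ by controllability. Define

$$s_0=G(\lambda)^\top Qe_1,\qquad s_1=G(\lambda)^\top Qe_2-G'(\lambda)^\top Qe_1,$$

$$\Delta(\lambda)=|s_0|^2\,(b\cdot s_1)-(b\cdot s_0)(s_0\cdot s_1).\tag{5.1}$$

The function $\Delta$ is rational, so its sign is constant for small $\lambda>0$. We assume that $U$ is either a polytope or the Euclidean unit ball. An ellipsoid centered at $0$ reduces to the ball by a linear change of the control.

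### 5.1. An energy balance

Let $(y,u,p)$ solve (2.6) with $x\in\mathcal C$, and write $\pi_0y=z_1e_1+z_2e_2$. Introduce the slow time $\tau=\lambda t$, and denote derivatives with respect to $\tau$ by primes. The variables $X=\lambda^2z_1$ and $Y=\lambda z_2$ satisfy

$$X'=Y+O(\lambda),\qquad Y'=b\cdot u.$$

Put

$$\xi(\tau)=\int_0^\infty re^{-r}X(\tau+r)\,dr,\qquad \eta(\tau)=\int_0^\infty re^{-r}Y(\tau+r)\,dr.$$

Integration by parts gives

$$\xi'=\eta+O(\lambda),\qquad X=\xi-2\eta+\eta'+O(\lambda),\qquad Y=\eta-2\eta'+\eta'',\qquad \eta',\eta'',\eta'''=O(1).\tag{5.2}$$

Since $G(\lambda)=\lambda^{-2}e_1b^\top+O(\lambda^{-1})$, we have

$$\alpha:=\lambda^2s_0=b+O(\lambda),\qquad \beta:=\lambda^3s_1-2\alpha=O(\lambda).$$

We call a time *late* if $t\ge C_\lambda\log(2+|x|+|p(0)|)$, with $C_\lambda$ sufficiently large.

**Lemma 7.** *For small $\lambda$ and at late times,*

$$\lambda^4(\sigma+Ru)=\alpha\xi+\beta\eta+O(\lambda),\qquad |\pi_\pm y|\le C,\qquad |\pi_+^\top p|\le C(1+|z_1|+|z_2|).$$

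*Proof.* Write $z_i=z_i(t)$ and $\vartheta(r)=z_1(t+r)-z_1-rz_2=O(|r|+r^2)$. Then

$$y(t+r)=\big[(z_1+rz_2)e_1+z_2e_2\big]+\vartheta(r)e_1+O(1+|r|)+e^{A(t+r)}\pi_-x.$$

Insert this in the formula (2.5) for $p$, and extend the integral of the bracket to all $r\in\mathbb R$. The extension, the term with $\pi_-x$ and the term with $p(0)$ contribute at most $C_\lambda(1+|x|+|p(0)|)e^{-ct}$. At late times this is at most $1$. The bounds on $\pi_\pm y$ and $\pi_+^\top p$ follow, because the corresponding kernels decay at a rate independent of $\lambda$.

The bracket contributes $s_0z_1+s_1z_2$ to $\sigma$. For $r>0$ we have $\Gamma(r)B=re_1b^\top+O(1)$. So the other terms contribute

$$b\int_0^\infty re^{-\lambda r}\vartheta(r)\,dr+O(\lambda^{-3})=\lambda^{-4}b\,(\xi-X-2Y)+O(\lambda^{-3}).$$

Altogether,

$$\lambda^4\sigma=\alpha X+(2\alpha+\beta)Y+b(\xi-X-2Y)+O(\lambda).$$

By (5.2), $\xi-X-2Y$ and $\eta-Y$ are $O(1)$. This proves the first assertion. ∎

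We now define a potential $\phi$ and a damping coefficient $\kappa$:

$$\begin{aligned}&\text{for a polytope:}&&\phi(\xi)=\max_{v\in U}(-\xi\,b\cdot v),&&\kappa=0;\\&\text{for the ball:}&&\phi(\xi)=\frac{b\cdot\alpha}{|\alpha|}\,|\xi|,&&\kappa=\frac{|\alpha|^2(b\cdot\beta)-(b\cdot\alpha)(\alpha\cdot\beta)}{|\alpha|^3}=\frac{\lambda^7\Delta(\lambda)}{|\alpha|^3}.\end{aligned}$$

In both cases $c|\xi|\le\phi(\xi)\le C|\xi|$ and $\kappa=O(\lambda)$. We write $\phi_\xi$ for the derivative of $\phi$, with $\phi_\xi(0)=0$. For a large fixed $K$, let $\chi$ be the indicator function of $\{|\xi|>K\lambda(1+|\eta|)\}$. Put

$$w=\min\Big(1,\ \frac{\lambda}{|\xi|}+\frac{\lambda^2\eta^2}{\xi^2}\Big),\qquad \mathcal E=\phi(\xi)+Y\eta-\tfrac12\eta^2-\tfrac12\eta'^2.$$

By (5.2), $\mathcal E=\phi(\xi)+\frac12\eta^2+O(1+|\eta|)$.

**Lemma 8.** *For small $\lambda$ and at late times,*

$$Y'=-\phi_\xi(\xi)-\kappa\chi\frac{\eta}{|\xi|}+O(w).\tag{5.3}$$

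*For late $\tau_1<\tau_2$,*

$$\mathcal E(\tau_2)-\mathcal E(\tau_1)=-\int_{\tau_1}^{\tau_2}\Big(2\eta'^2+\kappa\chi\frac{\eta^2}{|\xi|}\Big)d\tau+O\Big(\sqrt\lambda\,\big(\tau_2-\tau_1+|\eta(\tau_2)|\big)\Big).\tag{5.4}$$

*Proof.* Where $\chi=0$ we have $w\ge c$, and (5.3) is immediate. Where $\chi=1$, Lemma 7 and (2.7) show that $u$ minimizes $(\operatorname{sgn}\xi)\,a\cdot v$ over $U$, where

$$a=\alpha+\beta\eta/\xi+O(\lambda/|\xi|)=b+O(\lambda+1/K).$$

On a polytope, every minimizer of a linear form sufficiently close to $\pm b\cdot v$ also minimizes $\pm b\cdot v$. Hence $b\cdot u=-\phi_\xi(\xi)$. On the ball, $u=-(\operatorname{sgn}\xi)\,a/|a|$, and Taylor expansion at $\alpha$ gives (5.3).

From (5.2) and (5.3),

$$\mathcal E'=(\phi_\xi(\xi)+Y')\eta-2\eta'^2+O(\lambda)=-2\eta'^2-\kappa\chi\eta^2/|\xi|+O(\lambda+w|\eta|).$$

It remains to integrate $w|\eta|$. Times with $|\eta|<\sqrt\lambda$ contribute at most $\sqrt\lambda(\tau_2-\tau_1)$.

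Suppose that $|\eta(\tau)|=\mu\ge\sqrt\lambda$. On $J=[\tau,\tau+c\mu]$, both $|\eta|$ and $|\xi'|$ are comparable to $\mu$. Moreover $\xi$ moves monotonically through an interval of length at most $C\mu^2$. Using $\xi$ as integration variable, we get

$$\int_Jw|\eta|\,d\tau\le C\int_{\xi(J)}\Big(\sqrt{\lambda/|\xi|}+\min(1,\lambda^2\mu^2/\xi^2)\Big)d\xi\le C\sqrt\lambda\,|J|.$$

Cover $\{|\eta|\ge\sqrt\lambda\}\cap[\tau_1,\tau_2]$ from left to right by finitely many nonoverlapping intervals of this kind. Only the last one can extend beyond $\tau_2$, and in that case its length is at most $C|\eta(\tau_2)|$. Summation gives (5.4). ∎

### 5.2. Dependence on the control set

**Proposition 3.** *Let the critical part be a double integrator. For all sufficiently small $\lambda>0$ the following holds.*

1. *If $U$ is a polytope, then $\lambda$ is stabilizing.*
2. *If $U$ is the unit ball, then $\lambda$ is stabilizing if and only if $\Delta(\lambda)\ge0$. If $\Delta(\lambda)<0$, some optimal trajectory starting in $E_0$ is unbounded.*

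*Proof.* Steps 1–3 treat $\kappa\ge0$, and Step 4 treats $\kappa<0$.

*Step 1. Given $\delta>0$, if $\lambda$ is small enough, every optimal trajectory has $|X|+|Y|\le C\delta$ at some late time.*

Since $\mathcal E\ge\frac14\eta^2-C$, (5.4) shows that the upper time average of $\eta'^2$ is at most $C\sqrt\lambda$. Hence there is a late interval $J=[\bar\tau-2,\bar\tau+2]$ with $\int_J\eta'^2\le C\sqrt\lambda$. By (5.2) and the Arzelà–Ascoli theorem, $\eta'$ and $\eta''$ are $o(1)$ on $J$. Here $o(1)$ refers to $\lambda\to0$ and is uniform in the trajectory. Thus $\eta$ and $Y$ vary by $o(1)$ on $J$, and

$$\xi(\tau)=\xi(\bar\tau)+(\tau-\bar\tau)\eta(\bar\tau)+o(1).$$

Suppose that $|\xi(\bar\tau)|+|\eta(\bar\tau)|\ge\delta$. Then $|\xi|\ge c_\delta(1+|\eta|)$ on one of the two outer unit subintervals of $J$, with $c_\delta>0$. There (5.3) gives $Y'=-\phi_\xi(\xi)+o(1)$, with $\xi$ of constant sign. So $Y$ varies by at least $c$, a contradiction. The claim follows from (5.2).

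*Step 2. Bounds for the value function.* Put $\rho=1+|z_1|^{1/2}+|z_2|$. We first show that $V_\lambda(y)\le C\rho^5$ at late times.

Let $q_+$ be the characteristic polynomial of $A|_{E_+}$, normalized by $q_+(0)=1$. From the initial state $y-\pi_+y$, apply the control

$$\frac b{|b|^2}\,q_+\!\Big(\frac d{dt}\Big)f,\qquad f\in C_c^\infty(0,T).$$

Integration by parts shows that $\Lambda$ vanishes on this control. Requiring the critical component to vanish at time $T$ prescribes two moments, $\int f=O(\rho)$ and $\int tf=O(\rho^2)$. Take $T=K_1\rho$, and let $f$ be a linear combination of two fixed functions of $t/T$. Then $f$ and the derivatives that occur are $O(1/K_1)$, so the control lies in $U$ for a large fixed $K_1$.

The resulting state is $O(\rho^2)$ on $[0,T]$. Afterwards it decays exponentially from a bounded point of $E_-$. By Lemmas 1 and 7,

$$V_\lambda(y)\le V_\lambda(y-\pi_+y)+2p\cdot\pi_+y\le C\rho^5.$$

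For a lower bound, recall that $z_1(t+r)=z_1+rz_2+O(r+r^2)$. On $0\le r\le\varepsilon\rho$, with $\rho\ge2$ and $\varepsilon\le1$, the affine part has root mean square at least $c\varepsilon\rho^2$. The error is $O(\varepsilon\rho+\varepsilon^2\rho^2)$. Fixing $\varepsilon$ small, we obtain $\int_t^{t+\rho}|y|^2\ge c\rho^5$ whenever $\rho\ge\rho_*$, a fixed constant.

By dynamic programming, at late times with $\rho_*\le\rho\le1/\lambda$ we therefore have

$$c\rho^5\le V_\lambda(y(t))\le C\rho^5,\qquad V_\lambda(y(t+\rho))\le e^{\lambda\rho}(1-c_2)V_\lambda(y(t)),\tag{5.5}$$

with a fixed $c_2\in(0,1)$.

*Step 3. Convergence.* Boundedness of the control gives $\rho(t+\rho(t))\le C_2\rho(t)$ with $C_2\ge1$. Fix $\delta_1>0$ such that $e^{\delta_1}(1-c_2)<1$ and $C_2\delta_1\le1$. By Step 1, for small $\lambda$ there is a late time $t_0$ at which $\lambda\rho=\lambda+|X|^{1/2}+|Y|$ is below any prescribed constant. Put $t_{k+1}=t_k+\rho(t_k)$.

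As long as $\rho(t_k)\ge\rho_*$, we claim that $\rho(t_k)\le\delta_1/\lambda$ and that $V_\lambda(y(t_k))$ decreases geometrically. Indeed, if this holds up to $k$, then (5.5) gives the next decrease, and $\rho(t_{k+1})\le1/\lambda$. The two-sided bound in (5.5) then improves this to $\rho(t_{k+1})\le C\rho(t_0)\le\delta_1/\lambda$.

By the lower bound in (5.5), the decrease cannot continue forever. Hence $\rho(t_k)<\rho_*$ for some $k$. Then $V_\lambda(y(t_k))\le C\rho_*^5$, and Lemma 3 gives $y\to0$.

*Step 4. Divergence for $\kappa<0$.* Now $\lambda$ is fixed. We show that there is $K_2$ such that, for late $\tau_1$ and all large $\mu$,

$$\mathcal E(\tau_1)=\mu^2\quad\Longrightarrow\quad\mathcal E(\tau_1+2K_2\mu)\ge\mu^2+\mu.\tag{5.6}$$

On $[\tau_1,\tau_1+2K_2\mu]$ we have $|\eta|\le C(1+K_2)\mu$. By (5.4), also $\mathcal E\ge\mu^2-C(1+K_2)\mu$ there.

Suppose that $|\xi|>\mu^{3/2}$ on the first half of this interval. Then $X$ has the constant sign of $\xi$ there, and $Y'=-\phi_\xi(\xi)+o(1)$ as $\mu\to\infty$. Integrating twice gives

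$$|X(\tau_1+K_2\mu)|\le(C+CK_2-cK_2^2)\mu^2.$$

This is impossible for a large fixed $K_2$.

So at some time in the first half we have $|\xi|\le\mu^{3/2}$. The lower bound for $\mathcal E$ then gives $|\eta|\ge\mu$. During the next $c\mu$ units of time, $|\eta|\ge\mu/2$ and $|\xi'|$ is comparable to $|\eta|$. Hence $|\xi|$ passes through $[\mu^{3/2},c'\mu^2]$, and on this range $\chi=1$. Therefore

$$\int_{\tau_1}^{\tau_1+2K_2\mu}\chi\,\frac{\eta^2}{|\xi|}\,d\tau\ge c\mu\int_{\mu^{3/2}}^{c'\mu^2}\frac{d\xi}{\xi}\ge c''\mu\log\mu.$$

By (5.4), the energy increases by at least $c''|\kappa|\mu\log\mu-C(1+K_2)\mu$. This proves (5.6).

Start from $x=Le_1$ with $L$ large. By (2.8), times $t\ge C_\lambda\log L$ are late. At $t=C_\lambda\log L$ we have $z_1=L+O(t^2)$ and $z_2=O(t)$, so $\mathcal E$ is as large as we wish. Iterating (5.6) shows that $\mathcal E$ is unbounded, and hence so is $y$. ∎

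**Remark 2.** Failure for the ball requires special data. If $\alpha=b+\lambda\hat b+O(\lambda^2)$, then

$$\lambda^7\Delta=\lambda^2\big(|b|^2|\hat b|^2-(b\cdot\hat b)^2\big)+O(\lambda^3).$$

So $\Delta>0$ for small $\lambda$ unless $\hat b$ is parallel to $b$. For one input $\Delta\equiv0$, and the effect is absent. Step 4 needs $|\kappa|\log\mu$ to be large, so the trajectories constructed there start extremely far from the origin.

## 6. Examples

### Example 1: The deterministic linear tests of Kundu and Kunisch

Let $\lambda=0.05$. In Test 1 of [8],

$$\Pi(i\omega)=\frac1{(0.45+i\omega)(0.5-i\omega)},$$

which has positive real part. By Remark 1 and Lemma 2, the exact discounted feedback is admissible on all of $(-2,2)$.

Test 3 of [8] is a linearized Lorenz system with two inputs. Its eigenvalues are $\mu=(5\sqrt5-11)/2\approx0.0902$, $-11-\mu$ and $-8/3$. Put $q(a)=a(a+\lambda)+\omega^2+i\lambda\omega$. Then

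$$\Pi(i\omega)=\operatorname{diag}\Big(\frac{100+q(10)}{q(-\mu)\,q(11+\mu)},\ \frac1{q(8/3)}\Big).$$

We have $|\arg q(a)|\le\lambda/(2\sqrt{a(a+\lambda)})$. This is below $0.42$ for $a=-\mu$ and below $0.01$ for the other three values. So both entries have positive real part, and $\lambda=0.05$ is stabilizing for every $R$.

### Example 2: A square and a disc

Consider

$$\dot y_1=y_2,\qquad\dot y_2=u_1,\qquad\dot y_3=y_4,\qquad\dot y_4=-y_3-2y_4+u_2,$$

with running cost $|y|^2+\frac14y_1y_4+y_2y_3+|u|^2$. Here $\mathcal C=\mathbb R^4$, $b=(1,0)$, and

$$s_0=\Big(\frac1{\lambda^2},\ \frac{\lambda}{8(1+\lambda)^2}\Big),\qquad s_1=\Big(\frac1\lambda+\frac2{\lambda^3},\ \frac1{2(1+\lambda)^2}-\frac{1-\lambda}{8(1+\lambda)^3}\Big).$$

Hence $\Delta(\lambda)=-\frac1{64\lambda}+O(1)$. By Proposition 3, all small rates are stabilizing for $U=[-1,1]^2$. For the unit disc, every small rate admits an unbounded optimal trajectory.

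### Example 3: A double oscillator

On $\mathbb C^2\cong\mathbb R^4$ consider

$$\dot y_1=i\omega y_1+y_2,\qquad\dot y_2=i\omega y_2+u,\qquad u\in\mathbb C,\quad|u|\le1,$$

with running cost $|y|^2+a\operatorname{Im}(\bar y_1y_2)+|u|^2$, where $a\in\{0,1\}$. Multiplying $y$ and $u$ by $e^{-i\omega t}$ preserves the cost and the constraint. So we may take $\omega=0$.

*For $a=0$, every $\lambda>0$ is stabilizing.* Let $\mathcal Rf(t)=\int_0^\infty e^{-\lambda r}f(t+r)\,dr$. Then (2.6) reads

$$\sigma=\mathcal R^2y_1+\mathcal Ry_2,\qquad u=-\nabla\Psi(\sigma),$$

where $\Psi(\sigma)=\frac12|\sigma|^2$ for $|\sigma|\le1$ and $\Psi(\sigma)=|\sigma|-\frac12$ otherwise. Put $\eta=\mathcal R^2y_2$ and $\zeta=\mathcal Ru$. Then

$$\dot\sigma=\eta+\zeta,\qquad y_2=\lambda^2\eta-2\lambda\dot\eta+\ddot\eta,\qquad u=\lambda\zeta-\dot\zeta,$$

and $\zeta,\dot\eta,\ddot\eta$ are bounded. With the real inner product on $\mathbb C$,

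$$\frac d{dt}\Big(\Psi(\sigma)+y_2\cdot\eta-\tfrac12\big(\lambda^2|\eta|^2+|\dot\eta|^2+|\zeta|^2\big)\Big)=-2\lambda|\dot\eta|^2-\lambda|\zeta|^2.$$

The differentiated quantity is at least $\Psi(\sigma)+\frac14\lambda^2|\eta|^2-C_\lambda$. So $\sigma$ and $\eta$ are bounded, $u$ is Lipschitz, and $\zeta\in L^2$. Barbalat's lemma gives $\zeta,\dot\zeta\to0$. Hence $u,\sigma\to0$, and by the same lemma $\dot\sigma\to0$. It follows that $\eta,\dot\eta,\ddot\eta\to0$, so $y_2\to0$. Finally,

$$y_1=\lambda^2\sigma-\lambda^2\mathcal Ry_2-2\lambda\eta+\dot\eta\to0.$$

*For $a=1$, no small $\lambda$ is stabilizing.* Take $u=e^{i\delta t}$ and $y=(-\delta^{-2},(i\delta)^{-1})\,u$. The bounded solution of the adjoint equation gives $\sigma=-\gamma(\delta)u$, where

$$\gamma(\delta)=\frac{1+\delta+\delta^2+i\lambda(\frac12+\delta)}{\delta^2(\lambda-i\delta)^2}.$$

As $\delta\uparrow0$, the argument of $\gamma$ tends to $\arctan(\lambda/2)>0$. At $\delta=-\lambda^2$ it equals $-\frac32\lambda+o(\lambda)$. So for some $\delta\in(-\lambda^2,0)$ the number $\gamma(\delta)$ is real, and it is larger than $1$. Then $u=\mathcal P_U(-\sigma)$, and the trajectory is optimal by Lemma 1. Its norm is a nonzero constant.

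These examples show that the conditions on the critical part in Propositions 1 and 2 cannot be weakened.

**Proposition 4.** *Let $A_0$ be a real matrix with spectrum on the imaginary axis whose largest Jordan block has size two. Among the problems satisfying Assumption 1 with critical part similar to $A_0$, there is one for which all small rates are stabilizing. There is also one for which no small rate is stabilizing.*

*Proof.* The matrix $A_0$ is similar to a direct sum of a semisimple matrix, double integrators, and blocks as in Example 3. At least one block of the last two kinds occurs. For a product of problems with separate controls and added costs, a rate is stabilizing exactly when it is stabilizing for every factor.

For the first problem, use $B=I$ on the semisimple part, Example 2 with the square for each double integrator, and Example 3 with $a=0$ for each remaining block. For the second, replace one square by the disc, or one value $a=0$ by $a=1$. ∎

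## Concluding remarks

Under Assumption 1, the critical part alone guarantees that small discount rates give admissible feedbacks on the whole null controllable region exactly when it is semisimple. It rules this out exactly when it has a Jordan block of size at least three. Exponentially unstable modes cause no obstruction. Between these cases the cost and the shape of the control set enter. We have given a criterion for individual problems with $\nu=2$ only for one double integrator with a polytope or a centered ellipsoid as control set. The other problems with $\nu=2$, and nonlinear or stochastic systems, are not classified here.
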